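\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{algo}{Algorithm}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Est}{\mathrm{Est}}
\newcommand{\lmin}{\lambda_{\min}}
\newcommand{\lmax}{\lambda_{\max}}

\title{Noisy Optimization: A Short Proof of the Fast Rate\\
for a Comparison-Based Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A strongly convex quadratic function observed in Gaussian noise can be minimized with
simple regret $O(1/N)$ from the ranks of $N$ evaluations alone. Cauwet and Teytaud proved
this for their algorithm \textsc{CopQuad}. We give a shorter proof for the same algorithm.
The original argument isolates the event that the estimated Hessian is invertible and the
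final projection is inactive, and treats this event and its complement separately. We
replace that analysis by one deterministic inequality, valid for every outcome of the
noise. The resulting bound is explicit, holds for every budget, and allows the optimum to
lie on the boundary of the unit ball.
\end{abstract}

\section{The comparison-based noisy optimization problem}\label{sec:intro}

Let $F:\R^d\to\R$ be an unknown function with minimizer $x^*$. An evaluation at a point
$x$ produces
\[
F_{\rm noisy}(x)=F(x)+D\xi ,
\]
where $D>0$ is unknown and $\xi$ is a standard Gaussian variable, drawn independently each
time. A comparison-based algorithm is told only how these values are ordered. If it answers
$\hat x$ after $N$ evaluations, its simple regret is
\[
SR_N=\E F(\hat x)-F(x^*).
\]

When the values themselves are available, the rate $O(1/N)$ for strongly convex quadratics
goes back to Dupa\v{c}~\cite{dupac}. Shamir~\cite{shamir} showed that the optimal order is
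$d^2/N$, and conjectured that a gradient-based approach is needed to reach $O(1/N)$. Yu
\textit{et al.}~\cite{yu} later found the optimal dependence on the Hessian. With
comparisons, Jamieson \textit{et al.}~\cite{jamieson} treat general strongly convex
functions, at slower rates. Chayti \textit{et al.}~\cite{chayti} estimate differences of
values without bias, using a random number of comparisons and a known noise level.

Cauwet and Teytaud~\cite{ct} answered Shamir's conjecture in the negative for Gaussian
noise. Their main theorem \cite[Theorem~3]{ct} concerns $F(x)=x^tAx+B^tx+C$, where $A$ is
symmetric with eigenvalues at least $c>0$. It assumes that $\|A\|_2$, $\|B\|$ and $|C|$ are
at most $D$, and that $\|x^*\|\le 1-\epsilon$ for some $\epsilon>0$. Here $\|\cdot\|$ is the
Euclidean norm and $\|\cdot\|_2$ the operator norm. The conclusion is that, in fixed
dimension, their algorithm \textsc{CopQuad} satisfies
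\begin{equation}\label{eq:ct}
SR_N=O\Bigl(\max\bigl((\lmax/\lmin)^2,\lmax^2\bigr)\,D^2/N\Bigr),
\end{equation}
where $\lmin$ and $\lmax$ are the extreme eigenvalues of $A/D$.

The only earlier proof of Eq.~\eqref{eq:ct} that we know is the one in~\cite{ct}. It first
bounds the errors on the coefficients of $F$, starting from a fourfold sum of covariances.
Three more steps pass from the coefficients to the regret. Continuity of eigenvalues,
Markov's inequality and the margin $\epsilon$ show that the estimated Hessian is rarely
singular and the final projection rarely active. The regret is then bounded outside these
exceptional cases, and the two conditional expectations are recombined.

We replace those three steps by the deterministic inequality~\eqref{eq:key}, so that no
exceptional probability has to be estimated. We also replace the covariance computation by
the variance of a binomial law. The algorithms, the Lipschitz inversion of the Gaussian
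distribution function and the entrywise treatment of the coefficients come
from~\cite{ct}, but no result of that paper is assumed. The other ideas are classical. The
variance bound for the Mann--Whitney statistic is due to van Dantzig (see~\cite{bk}), and
we prove it by Hoeffding's averaging device \cite[Section~5]{hoeffding}.
Inequality~\eqref{eq:key} combines the usual perturbation argument for linear systems
\cite[Chapter~7]{higham} with the boundedness of the output. Boundedness plays a similar
role in Cram\'er's treatment of functions of sample moments \cite[Section~27.7]{cramer}.

Section~\ref{sec:cop} shows how comparisons estimate a difference of two values of $F$.
Section~\ref{sec:sphere} illustrates this on the sphere function and is not needed
afterwards. Section~\ref{sec:quad} proves the main theorem.

\section{Estimation procedure}\label{sec:cop}

Let $\Phi$ be the standard Gaussian distribution function. For $r>0$, put
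\[
g_r(u)=\Phi\bigl(ru/\sqrt2\bigr),\qquad
L_r=\frac1{g_r'(5)}=\frac{2\sqrt\pi}{r}\,e^{25r^2/4},
\]
with the conventions $g_r^{-1}(0)=-\infty$ and $g_r^{-1}(1)=+\infty$. Fix an integer
$K\ge1$. The following procedure is the operator \textsc{Cop} of~\cite{ct}, together with
the inversion and clipping that follow it there.

\medskip\noindent
\textbf{Procedure $\Est_r(x,y)$.} Rank $K$ evaluations $X_1,\dots,X_K$ at $x$ together with
$K$ evaluations $Y_1,\dots,Y_K$ at $y$. Compute
\[
f=\frac1{K^2}\sum_{i,j=1}^K\mathbf 1_{X_i<Y_j},
\]
and return $\hat\theta=\max\bigl(-5,\min(g_r^{-1}(f),5)\bigr)$.

\begin{lemma}\label{lem:est}
If $\theta=\dfrac{F(y)-F(x)}{rD}$ lies in $[-5,5]$, then
$\E(\hat\theta-\theta)^2\le \dfrac{L_r^2}{4K}$.
\end{lemma}

\begin{proof}
\textbf{Step 1: Error of the frequency.}
The difference $Y_j-X_i$ is Gaussian with mean $rD\theta$ and variance $2D^2$, so it is
positive with probability $p=g_r(\theta)$. Reading indices modulo $K$, we have
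\[
f=\frac1K\sum_{k=1}^K f_k,\qquad\text{where}\quad
f_k=\frac1K\sum_{i=1}^K\mathbf 1_{X_i<Y_{i+k}} .
\]
No evaluation appears twice in $f_k$, so $Kf_k$ is binomial with parameters $K$ and $p$. By
convexity of the square,
\[
\E(f-p)^2\le\frac1K\sum_{k=1}^K\E(f_k-p)^2=\frac{p(1-p)}K\le\frac1{4K}.
\]

\textbf{Step 2: Inversion.}
The interval $[g_r(-5),g_r(5)]$ contains $p$, and its nearest point to $f$ is
$g_r(\hat\theta)$. Since $g_r'\ge1/L_r$ on $[-5,5]$,
\[
|\hat\theta-\theta|\le L_r\,|g_r(\hat\theta)-p|\le L_r\,|f-p| .\qedhere
\]
\end{proof}

\section{Sphere function}\label{sec:sphere}

On the sphere function, each coordinate of $x^*$ is estimated directly. We write
$e_1,\dots,e_d$ for the coordinate vectors of $\R^d$.

\begin{algo}[\textsc{Cops}~\cite{ct}, with $N=2dK$ evaluations]
Return the point $\hat x$ whose $i$th coordinate is $\Est_4(e_i,-e_i)$ clipped to $[-1,1]$.
\end{algo}

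\begin{theorem}
If $F(x)=\|x-x^*\|^2$ with $\|x^*\|\le1$, and $D=1$, then \textsc{Cops} satisfies
$SR_N\le L_4^2d^2/(2N)$.
\end{theorem}

\begin{proof}
We have $F(-e_i)-F(e_i)=4x_i^*$, and clipping to $[-1,1]$ does not increase the distance to
$x_i^*$. By Lemma~\ref{lem:est}, $SR_N=\sum_i\E(\hat x_i-x_i^*)^2\le dL_4^2/(4K)$.
\end{proof}

\begin{remark}
In \cite[Theorem~2]{ct} this rate is written $O(d/N)$, which is correct if $N$ counts the
evaluations per coordinate. For the total budget, the order $d^2/N$ is
optimal~\cite{shamir,yu}.
\end{remark}

\section{General quadratic functions}\label{sec:quad}

For $F(x)=x^tAx+B^tx+C$, the algorithm estimates $H=A/D$ and $b=B/D$, and then solves the
estimated version of the equation $2Hx^*+b=0$.

\begin{algo}[\textsc{CopQuad}~\cite{ct}, with $N=d(d+3)K$ evaluations]\leavevmode
\begin{enumerate}
\item For all $i$, and all $j>i$, compute
\[
\hat b_i=\Est_2(-e_i,e_i),\qquad \hat q_i=\Est_1(0,e_i),\qquad
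\hat q_{ij}=\Est_1(0,e_i+e_j).
\]
\item Form the matrix $\hat H$ with entries
\begin{equation}\label{eq:entries}
\hat H_{ii}=\hat q_i-\hat b_i,\qquad
\hat H_{ij}=\hat H_{ji}=\tfrac12(\hat q_{ij}-\hat q_i-\hat q_j).
\end{equation}
\item Put $z=-\frac12\hat H^{-1}\hat b$ if $\hat H$ is invertible, and $z=0$ otherwise.
Return the Euclidean projection $\hat x$ of $z$ onto the closed unit ball.
\end{enumerate}
\end{algo}

In~\cite{ct}, $K$ is given the slightly larger value $N/(d(d+3)-2)$. We use only
$K\ge N/(4d^2)$, which holds under both conventions.

\begin{theorem}\label{thm:main}
Let $F(x)=x^tAx+B^tx+C$, where $A$ is symmetric positive definite, $\|A\|_2\le D$ and
$\|x^*\|\le1$. Let $\lmin$ and $\lmax$ be the extreme eigenvalues of $A/D$. For every
$K\ge 1$, \textsc{CopQuad} satisfies
\begin{equation}\label{eq:main}
SR_N\le 49L_2^2d^4\;\frac{\lmax}{\lmin^2}\;\frac DN .
\end{equation}
In particular, if the eigenvalues of $A$ are at least $c>0$, then
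\begin{equation}\label{eq:mainc}
SR_N\le \frac{49L_2^2d^4}{c}\;\frac{\lmax}{\lmin}\;\frac{D^2}N .
\end{equation}
\end{theorem}

\begin{remark}
Since $\lmax/\lmin\ge1$, Eq.~\eqref{eq:mainc} implies Eq.~\eqref{eq:ct}, with a constant
depending only on $d$ and $c$. The factor $1/c$ is necessarily present in the constant of
Eq.~\eqref{eq:ct}. Indeed, multiplying $A,B,C,D,c$ by $s>0$ preserves the hypotheses, the
eigenvalues of $A/D$ and the law of $\hat x$. It multiplies $SR_N$ by $s$, but $D^2$ by
$s^2$.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $\alpha=\|\hat H-H\|_2$, $\beta=\|\hat b-b\|$ and $\rho=\|\hat x-x^*\|$.

\medskip
\textbf{Step 1: Error of the coefficients.}
Let $q(x)=x^tHx+b^tx$. The values of $\theta$ in Lemma~\ref{lem:est} that correspond to
$\hat b_i$, $\hat q_i$ and $\hat q_{ij}$ are $b_i$, $q(e_i)$ and $q(e_i+e_j)$. Since
$\|H\|_2\le1$ and $\|b\|=\|2Hx^*\|\le2$, they are at most $2+2\sqrt2<5$ in absolute value.
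As $L_1\le L_2$, each of these estimates has root mean square error at most
$\sigma=L_2/(2\sqrt K)$.

Substituting the exact values in Eq.~\eqref{eq:entries} gives the entries of $H$. By the
triangle inequality, each entry of $\hat H$ therefore has root mean square error at most
$2\sigma$. Bounding the operator norm by the Frobenius norm, we get
\begin{equation}\label{eq:coef}
\E\alpha^2\le4d^2\sigma^2,\qquad \E\beta^2\le d\sigma^2 .
\end{equation}

\textbf{Step 2: A deterministic inequality.}
We claim that $(\lmin-\alpha)\rho\le\alpha+\beta/2$. This is trivial if $\alpha\ge\lmin$.
Otherwise $\hat H$ is invertible, because $\|\hat Hv\|\ge(\lmin-\alpha)\|v\|$ for all $v$.
Projection onto the unit ball does not increase the distance to its point $x^*$, so
\begin{align*}
(\lmin-\alpha)\rho&\le(\lmin-\alpha)\|z-x^*\|\le\|\hat H(z-x^*)\|\\
&=\bigl\|(\hat H-H)x^*+\tfrac12(\hat b-b)\bigr\|\le\alpha+\beta/2 .
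\end{align*}
The equality uses $\hat Hz=-\hat b/2$ and $Hx^*=-b/2$. This proves the claim. Both $\hat x$
and $x^*$ lie in the unit ball, so $\alpha\rho\le2\alpha$. Adding this to the claim gives,
for every outcome of the noise,
\begin{equation}\label{eq:key}
\lmin\,\rho\le3\alpha+\beta/2 .
\end{equation}

\textbf{Step 3: The regret.}
By Eqs.~\eqref{eq:coef} and~\eqref{eq:key},
$\lmin(\E\rho^2)^{1/2}\le6d\sigma+\frac12\sqrt d\,\sigma\le7d\sigma$. Hence
\[
SR_N=D\,\E\bigl[(\hat x-x^*)^tH(\hat x-x^*)\bigr]\le D\lmax\,\E\rho^2
\le49d^2\sigma^2D\,\frac{\lmax}{\lmin^2}.
\]
Since $\sigma^2=L_2^2/(4K)\le L_2^2d^2/N$, this proves Eq.~\eqref{eq:main}.
Eq.~\eqref{eq:mainc} follows from $1/\lmin\le D/c$.
\end{proof}

\section{Conclusion}

The $O(1/N)$ regret of \textsc{CopQuad} follows from a binomial variance, the mean value
theorem and Eq.~\eqref{eq:key}. The margin $\epsilon$ and the assumptions on $B$ and $C$
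made in~\cite{ct} are not needed. The proof also applies if $f$ is replaced by a single
$f_k$, so $N/2$ pairwise comparisons give the same bound without any sorting.

\medskip\noindent
\textbf{Future work.} We have not optimized the constants. The factor $L_2$ is very large,
because it is the worst slope of $g_2^{-1}$ over the whole clipping range. It would also be
interesting to know how far $d^4$ can be lowered towards $d^2$ when only ranks are observed
and $D$ is unknown.

\end{document}
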